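# The Price of Ignoring Mid-haul Capacity Constraints in Fair Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a virtualized RAN, a scheduler assigns resource blocks (RBs) to users and chooses rates that fit through a capacity-limited mid-haul. Sinha, Andrews and Ananth showed that the Proportional Fair (PF) assignment can be sub-optimal in a single slot, and designed assignments that take the capacities into account. We determine how much this can be worth in the long run, by comparing the best scheduler with the best one whose RB assignment ignores the capacities.

With $n$ users per cell and arbitrary fading, the worst-case ratio of geometric-mean throughputs is exactly $n$. If the RBs fade independently and each carries a negligible fraction of the link capacities, the ratio is an explicit number that is at most, and converges to, $e^{e^{1-e}}\approx1.196$. A rank-weighted version of PF attains it. Under the same two assumptions, the upper bound $e^{e^{1-e}}$ holds for every $\alpha$-fair utility with $\alpha\ge1$, whereas for fixed $0<\alpha<1$ the ratio grows as $\frac{\alpha}{1-\alpha}\frac{\ln n}{\ln\ln n}$.

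## I. Introduction

Cellular operators are moving baseband functions away from the antenna sites. In the resulting architecture, a central unit holds the users' data and sends it to remote units (RUs) over a *mid-haul*, such as a passive optical network (PON). The throughput of a user is then limited both by the time-varying air interface and by the fixed link capacities.

Sinha, Andrews and Ananth [1] formulated the resulting utility-maximization problem. They showed that, once the RBs are assigned, a simple greedy procedure finds the best rates for the slot. The difficulty therefore lies in the assignment. They gave a one-slot example in which the PF assignment loses a factor of $10/7$. They then developed capacity-aware assignments, namely two $2$-approximation algorithms and a dynamic program.

That example concerns one rule in one slot. It leaves open whether a different rule, also ignorant of the capacities, could be nearly optimal for the long-term objective. Such a rule would be useful, since each cell could run it separately and it would need no change when the PON is re-provisioned. This paper asks how much long-term performance must be lost when the RB assignment does not depend on the mid-haul capacities.

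The results are arranged as follows.

- Section II defines oblivious rules and *fine* networks, in which the RBs are small and fade independently.
- Section III proves lower bounds against every oblivious rule for the logarithmic utility. In general networks the worst-case loss is exactly the number $n$ of users per cell. In fine networks it is at least an explicit constant $g_n$.
- Section IV reduces the design of oblivious rules for fine networks to a question about one convex set, and proves the main inequality.
- Section V presents the rule Rank-PF, whose loss is $g_n$ in the limit of small RBs. As $n\to\infty$, $g_n\to e^{e^{1-e}}\approx1.196$. The corresponding constant for PF run on the air-interface rates is $e^{1/e}\approx1.445$.
- Section VI shows that, in the same limit, the loss for $\alpha$-fair utilities with $\alpha>0$ is bounded in $n$ if and only if $\alpha\ge1$.
- Section VII lets each RU hold $Q$ preset rules, one of which is selected with knowledge of the capacities. For the logarithmic utility, in the same limit, the worst loss over all $n$ is $1+\Theta(1/Q)$.
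- Section VIII discusses limitations and related work.

## II. Problem Formulation

*System Model:* We use the model of [1]. There are $m$ RUs, each with $n\ge2$ users and $\kappa$ RBs. In slot $t$, user $j$ of RU $i$ has air-interface rate $\gamma_{ijk}(t)$ on RB $k$. The arrays $\gamma(t)$ are i.i.d. over slots and take finitely many values. Every user has a positive rate with positive probability. Users are infinitely backlogged, and the RUs store no data.

*Decision Variables and Constraints:* In each slot, a scheduler chooses an assignment $x_{ijk}\in\{0,1\}$ and rates $y_{ijk}\ge0$ such that
$$\sum_j x_{ijk}\le1,\qquad y_{ijk}\le\gamma_{ijk}x_{ijk},\qquad \sum_{j,k}y_{ijk}\le C_i,\qquad \sum_{i,j,k}y_{ijk}\le C. \tag{1}$$
Schedulers may be randomized and may depend on the history. The long-term rates are
$$r_{ij}=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_k\mathbb E\,y_{ijk}(t).$$

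*Objective:* For $r\in\mathbb R_+^N$, write $|r|=\sum_j r_j$. For $\alpha>0$, define the welfare
$$W_\alpha(r)=\Big(\frac1N\sum_j r_j^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\alpha\ne1),\qquad W_1(r)=\prod_j r_j^{1/N}.$$
For $\alpha\ge1$, the welfare is zero if some rate is zero. Maximizing $W_\alpha$ is equivalent to maximizing the $\alpha$-fair utility [2]. The case $\alpha=1$ is the logarithmic utility used in [1].

*Oblivious Rules:* An assignment rule is **oblivious** if it chooses $x(t)$ using only the channel law, the channel observations and private randomness. It sees neither the capacities nor the rates $y$. The rates may still be chosen with full information.

The **loss** of a rule is $\mathrm{OPT}/\mathrm{ALG}$. Here OPT is the supremum of $W_\alpha$ over all schedulers, and ALG is the supremum over schedulers that use the given rule. The **price of obliviousness** is
$$\sup_{m,\ \kappa,\ \text{channel law}}\ \ \inf_{\text{oblivious rule}}\ \ \sup_{C,\,C_1,\dots,C_m}\ \frac{\mathrm{OPT}}{\mathrm{ALG}}. \tag{2}$$

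*Special Case:* A network is **$\theta$-fine** if

1. the vectors $(\gamma_{ijk})_j$ are independent across the pairs $(i,k)$, and
2. $\gamma_{ijk}\le\theta\min\{C,C_i\}$ always holds.

Let $G_\alpha(n,\theta)$ be the value of (2) restricted to $\theta$-fine networks. It is monotone in $\theta$, and we put $G_\alpha(n)=\lim_{\theta\to0}G_\alpha(n,\theta)$. We call this the *fine limit*.

## III. Sub-Optimality of Every Oblivious Rule

All our examples have one RU, with $C_1=C$, and a *flat* channel. This means that a state $\omega$ occurs with probability $\pi_\omega$, and user $j$ then has rate $\Gamma_{j\omega}/\kappa$ on every RB.

Fix an oblivious rule. Consider the time-averaged expected fraction of RBs that it gives to user $j$, conditional on state $\omega$. Along some sequence of horizons, all these fractions converge. We call the limits $f_{j\omega}$ the *shares* of the rule. They satisfy $\sum_jf_{j\omega}\le1$ and do not depend on $C$. However the rates are chosen,
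$$r_j\le\sum_\omega\pi_\omega\min\{f_{j\omega}\Gamma_{j\omega},\,C\},\qquad |r|\le C. \tag{3}$$
For a static channel we omit $\omega$. A static flat channel is $\theta$-fine for any finite list of capacities once $\kappa$ is large enough.

### A. General Networks

> **Theorem 1.** For $\alpha=1$ and unrestricted networks, the price of obliviousness is exactly $n$.

*Proof:* For the upper bound, let each RU give all its RBs to a uniformly random user in every slot. Simulate any scheduler independently of these choices. Send its rates to the selected users and nothing to the others. This satisfies (1) and gives every user $1/n$ of its rate under the simulated scheduler.

For the lower bound, take integers $M,L\ge2$ and states $\omega=2,\dots,L+n$. Set
$$\pi_\omega=M^{-\omega}/Z,\qquad \Gamma_{j\omega}=M^{2(\omega-j)},$$
where $Z$ is the normalizing constant. Consider $C=M^{2l}$ with $1\le l\le L$. Giving all RBs to user $j$ in state $j+l$ is feasible and achieves $r_j^*=M^{l-j}/Z$. Moreover,
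$$\pi_\omega\min\{\Gamma_{j\omega},C\}=r_j^*\,M^{-|\omega-j-l|}.$$
By (3), an oblivious rule therefore has $r_j/r_j^*\le f_{j,j+l}+2/(M-1)$.

There are $L+n-1$ states, so $\sum_{l,j}f_{j,j+l}\le L+n-1$. By the AM–GM inequality, for some $l$,
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{L+n-1}{nL}+\frac2{M-1}.$$
Let $L,M\to\infty$. ∎

This example works for every $\kappa$. With $\kappa=1$ it satisfies the first condition for a fine network, and with large $\kappa$ it satisfies the second. So neither condition alone improves on the factor $n$.

### B. Fine Networks

Let $\rho_1=1$ and $\rho_j=(j-1)^{j-1}/j^j$ for $j\ge2$. This sequence is decreasing, and $\prod_{j\le h}\rho_j=h^{-h}$. Let $\eta$ solve $\sum_{j=1}^n\min\{\rho_j,\eta\}=1$, and define
$$s_j=\min\{\rho_j,\eta\},\qquad g_n=\frac1n\prod_{j=1}^n s_j^{-1/n}. \tag{4}$$
For example, $n=2$ gives $s=(3/4,1/4)$ and $g_2=2/\sqrt3$. Put $s_{n+1}=0$ and
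$$D_h=\sum_{j\le h}\ln\frac1{hs_j}=\sum_{j\le h}\ln\frac{\rho_j}{s_j}.$$
The terms of the last sum are nonnegative. If $s_h>s_{h+1}$, then $s_j=\rho_j$ for $h<j\le n$. Hence
$$D_h\le D_n=n\ln g_n,\quad\text{with equality whenever }s_h>s_{h+1}. \tag{5}$$

In the next example, the $h$-th capacity leaves the $h$ weakest users limited by the air interface and the others limited by the PON.

**Lemma 2.** Let $\theta>0$, and let $M>n$ be an integer. There are a static flat channel and $\theta$-fine capacities $c_1,\dots,c_n$ with the following property. For $\alpha=1$ and $C=c_h$, an oblivious rule with shares $f$ has loss at least
$$\frac{M-n}{M+1}\,e^{\Lambda_h(f)},\qquad\text{where}\quad \Lambda_h(f)=\frac1n\sum_{j\le h}\ln\frac1{hf_j}.$$

*Proof:* Take $\Gamma_j=M^{2j}$ and $c_h=(n-h)M^{2h+1}+M^{2h}$. Let $\kappa$ be a large multiple of $M\cdot n!$.

A scheduler that knows $h$ can give each user $j>h$ a fraction $1/M$ of the RBs and serve it at rate $M^{2h+1}$. It can give each user $j\le h$ a fraction $(1-n/M)/h$ of the RBs and serve it at rate $(1-n/M)M^{2j}/h$. The total rate is at most $c_h$.

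Under the oblivious rule, (3) gives $r_j\le f_jM^{2j}$ for $j\le h$. If $h<n$, the geometric mean of the remaining rates is at most $c_h/(n-h)\le(1+1/M)M^{2h+1}$. Dividing the two products of rates proves the lemma. ∎

> **Theorem 3.** For every $\theta>0$, we have $G_1(n,\theta)\ge g_n$. The bound holds already for one RU with a static channel.

*Proof:* By Lemma 2, with $M\to\infty$, it suffices to show that $\max_h\Lambda_h(f)\ge\ln g_n$ for all shares $f$. We may assume $f>0$. The numbers $s_h-s_{h+1}$ are nonnegative and not all zero, and
$$\sum_{h=1}^n(s_h-s_{h+1})\sum_{j\le h}\ln\frac{s_j}{f_j}=\sum_js_j\ln\frac{s_j}{f_j}\ge\sum_j(s_j-f_j)\ge0.$$
So some $h$ with $s_h>s_{h+1}$ has $\sum_{j\le h}\ln(s_j/f_j)\ge0$. For this $h$, (5) gives $n\Lambda_h(f)\ge D_h=n\ln g_n$. ∎

## IV. Structural Results

Call an assignment rule *local* if it is the same in every slot and assigns each RB using only that RB's current channel vector and independent randomness. The **air region** $A_i\subset\mathbb R_+^n$ consists of all vectors dominated by $\big(\sum_k\mathbb E[\gamma_{ijk}x_{ijk}]\big)_j$ for some local rule. It is compact, convex and closed downwards, and it contains a positive vector. Below, $A$ denotes any set with these four properties.

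Under every scheduler, the long-term rates at RU $i$ lie in $A_i$. To see this, condition the assignment of each RB in each slot on that RB's current channel vector, and then average over slots.

**Definition 1.** A set $\mathcal M\subseteq A$ is **$g$-robust** if, for every $r\in A$, there are $a\in\mathcal M$ and $0\le z\le a$ with
$$|z|\le|r|\qquad\text{and}\qquad W_\alpha(z)\ge W_\alpha(r)/g.$$
A point $a$ is $g$-robust if $\{a\}$ is.

**Lemma 4.** Let $\mathcal M_i\subseteq A_i$ be $g$-robust for each $i$. For every point of $\mathcal M_i$, fix a local rule whose mean rates dominate it. Consider any scheduler on a $\theta$-fine network with $\theta<1/9$. Some choice of one fixed rule per RU, with suitable rates, achieves at least $(1-3\sqrt\theta)/g$ times its welfare.

*Proof:* See Appendix A. ∎

In particular, one $g$-robust point per RU gives an oblivious rule with loss at most $g/(1-3\sqrt\theta)$. We now construct such points for $\alpha\ge1$.

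A *profile* is a non-increasing function $\varphi:[0,1]\to(0,\infty)$ with integral $1$. Put
$$\Delta_\varphi(p)=-p\ln p-\int_0^p\ln\varphi,\qquad\Delta_\varphi(0)=0.$$
For a positive vector $a$, let $\mu_j=a_j^{1-\alpha}/\sum_{j'}a_{j'}^{1-\alpha}$. List the users in non-decreasing order of $a_j$. In that order, cut $[0,1]$ into consecutive intervals $I_j$ of lengths $\mu_j$. This gives a probability vector $\big(\int_{I_j}\varphi\big)_j$. Let $\Sigma(a)$ be the convex hull of these vectors over all ways of breaking ties.

**Definition 2.** A positive point $a\in A$ is **$\varphi$-balanced** if some $\sigma\in\Sigma(a)$ satisfies
$$\sum_j\sigma_j\frac{r_j}{a_j}\le1\qquad\text{for all }r\in A. \tag{6}$$

For $\varphi\equiv1$, this is the optimality condition for maximizing $W_\alpha$ over $A$. A decreasing profile moves weight towards the users with low rates.

**Lemma 5.** For every $\alpha\ge1$ and every profile $\varphi$, the set $A$ has a $\varphi$-balanced point.

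*Proof:* See Appendix B. ∎

> **Theorem 6.** Let $\alpha\ge1$. Every $\varphi$-balanced point is $e^\ell$-robust, where $\ell=\max_{0\le p\le1}\Delta_\varphi(p)$. For $\alpha=1$, the maximum may be restricted to $p\in\{0,1/n,\dots,1\}$.

*Proof:* Let $a$ and $\sigma$ satisfy (6), and let $r\in A$. We may assume $r>0$, since otherwise $W_\alpha(r)=0$.

If $|r|<|a|$, choose $\tau$ with $\sum_j\min\{a_j,\tau\}=|r|$. Otherwise let $\tau=\infty$. Define
$$z_j=\min\{a_j,\tau\},\qquad u_j=\frac{r_j}{z_j},\qquad \nu_j=\frac{z_j^{1-\alpha}}{\sum_{j'}z_{j'}^{1-\alpha}}.$$
Then $z\le a$ and $|z|\le|r|$. The ratio $W_\alpha(r)/W_\alpha(z)$ is the $\nu$-weighted power mean of $u$ of order $1-\alpha\le0$. This is at most the $\nu$-weighted geometric mean. It therefore suffices to prove
$$\sum_j\nu_j\ln u_j\le\ell. \tag{7}$$

Fix $v\in(0,\tau)$. Let $S=\{j:a_j\le v\}$ and $p=\sum_{j\in S}\mu_j$. For $\alpha=1$, $p$ is a multiple of $1/n$. However ties are broken, the intervals $I_j$ with $j\in S$ partition $[0,p]$. Jensen's inequality on each interval gives
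$$\sum_{j\in S}\mu_j\ln\frac{\sigma_j}{\mu_j}\ge\int_0^p\ln\varphi$$
for each generating vector of $\Sigma(a)$. By concavity, the same holds for every $\sigma\in\Sigma(a)$.

On $S$ we have $z_j=a_j$, so (6) gives $\sum_{j\in S}\sigma_ju_j\le1$. By Jensen's inequality again,
$$\sum_{j\in S}\mu_j\ln\frac{\sigma_ju_j}{\mu_j}\le-p\ln p.$$
Subtracting the two displays yields $\sum_{j\in S}\mu_j\ln u_j\le\Delta_\varphi(p)\le\ell$.

Since $z\le a$ and $\alpha\ge1$, the ratio $\nu_j/\mu_j$ is constant on $S$ and at most $1$. As $\ell\ge0$, it follows that $\sum_{j\in S}\nu_j\ln u_j\le\ell$. The users outside $S$ are exactly those with $z_j>v$. For them we use $\ln u_j\le u_j-1$, and obtain
$$\sum_j\nu_j\ln u_j\le\ell+\sum_{j:\,z_j>v}\nu_j(u_j-1). \tag{8}$$

If $\tau=\infty$, take $v$ large, and (7) follows. Otherwise, average (8) over $v\in(0,\tau)$ with density $\alpha v^{\alpha-1}/\tau^\alpha$. The last sum becomes
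$$\sum_j\Big(\frac{z_j}\tau\Big)^\alpha\nu_j(u_j-1)=\frac{|r|-|z|}{\tau^\alpha\sum_jz_j^{1-\alpha}}=0.$$
This proves (7). ∎

## V. An Optimal Oblivious Rule for the Logarithmic Utility

The weights (4) from the lower bound also define a matching rule.

> **Algorithm 1: Rank-PF** (run separately for each RU $i$)
>
> 1. Compute $s_1\ge\dots\ge s_n$ from (4).
> 2. Find $a\in A_i$ maximizing $F(a)=\sum_js_j\ln a_{(j)}$, where $a_{(1)}\le\dots\le a_{(n)}$ are the sorted coordinates.
> 3. In every slot, use a local rule whose mean rates dominate $a$.

By the rearrangement inequality, $F(a)$ is the minimum of $\sum_js'_j\ln a_j$ over all permutations $s'$ of $s$. Step 2 is therefore a concave maximization.

Replacing every $s_j$ by $1/n$ gives a rule that we call *open-loop PF*. Its operating point is the one that the usual PF algorithm approaches when there is no mid-haul constraint [3].

> **Theorem 7.** Let $\alpha=1$.
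>
> (a) On every $\theta$-fine network with $\theta<1/9$, Rank-PF has loss at most $g_n/(1-3\sqrt\theta)$. Consequently, $G_1(n)=g_n$.
>
> (b) We have $g_n\le e^{e^{1-e}}$ for all $n$, and $g_n\to e^{e^{1-e}}=1.196\ldots$ as $n\to\infty$.
>
> (c) In the fine limit, the worst-case loss of open-loop PF is exactly $\max_{1\le h\le n}(n/h)^{h/n}$. This tends to $e^{1/e}=1.444\ldots$.

*Proof:* (a) Let $\varphi$ equal $ns_j$ on the $j$-th of $n$ equal subintervals of $[0,1]$. By Lemma 5, there is a $\varphi$-balanced point $a$, with weights $\sigma$. The vector $\sigma$ is an average of permutations of $s$, each of which attains the minimum defining $F(a)$. For positive $r\in A_i$ with $r\ne a$, (6) and the strict concavity of the logarithm give
$$F(r)\le\sum_j\sigma_j\ln r_j<\sum_j\sigma_j\ln a_j=F(a).$$
So $a$ is the point found in Step 2.

By (5), $\Delta_\varphi(h/n)=D_h/n\le\ln g_n$. Theorem 6 and Lemma 4 give the upper bound, and Theorem 3 matches it.

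(b) Let $p_0=e^{1-e}$ and
$$\varphi^*(x)=\frac1{e\max\{x,p_0\}}.$$
Its integral is $(1-\ln p_0)/e=1$, so it is a profile. For $p\le p_0$, we have $\Delta_{\varphi^*}(p)=p\ln(ep_0/p)\le p_0$, with equality at $p_0$. For $p>p_0$, the derivative of $\Delta_{\varphi^*}$ vanishes. Thus
$$\max_p\Delta_{\varphi^*}(p)=\Delta_{\varphi^*}(1)=p_0. \tag{9}$$
Lemmas 4 and 5 and Theorem 6 now give $g_n=G_1(n)\le e^{p_0}$. The limit is computed in Appendix C.

(c) For the upper bound, apply Theorem 6 with $\varphi\equiv1$, and then Lemma 4. On a static flat channel, open-loop PF has shares $f_j=1/n$. Lemma 2 then gives the matching lower bound. Finally, $\max_p p^{-p}=e^{1/e}$. ∎

*Note:* The Max-Yield heuristic of [1] differs from open-loop PF. Its index is $\gamma_{jk}/R_j$, where $R_j$ is an exponential average of the *delivered* rates with step size $\beta$. This feedback can make the loss unbounded. Take a static flat channel with two users, $\Gamma=(1,M)$ and $C=1$. User 1 wins an RB only when $R_1\le R_2/M\le1/M$. Starting from $R=0$, we thus always have $R_1\le1/M+\beta$, and so $r_1\le1/M+\beta$. Since $r_2\le1$ and the rates $(1/2,1/2)$ are achievable, the loss is at least $\frac12(1/M+\beta)^{-1/2}$.

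## VI. General $\alpha$-Fair Utilities

The logarithmic utility lies exactly at the boundary between bounded and unbounded loss.

> **Theorem 8.** For every $\alpha\ge1$ and every $n$, we have $G_\alpha(n)\le e^{e^{1-e}}$. For fixed $0<\alpha<1$, as $n\to\infty$,
> $$G_\alpha(n)=(1+o(1))\,\frac\alpha{1-\alpha}\,\frac{\ln n}{\ln\ln n}.$$

*Proof:* The first claim follows from (9), Lemmas 4 and 5, and Theorem 6.

Now let $q=1-\alpha\in(0,1)$. We work with $V(r)=(\sum_jr_j^q)^{1/q}$, which is proportional to $W_\alpha(r)$. By concavity, any set of $N$ users with total rate at most $c$ satisfies
$$\sum_jr_j^q\le N^\alpha c^q. \tag{10}$$
Together with the subadditivity of $x^q$, this gives $|r|\le V(r)\le n^{\alpha/q}|r|$.

*Upper bound.* Let $L$ be the least positive integer with $L^L\ge n^{\alpha/q}$. Then $L\sim\frac\alpha q\frac{\ln n}{\ln\ln n}$. For $l=0,\dots,L-1$, let $a^l$ maximize $V$ over the compact set $\{r\in A:V(r)\ge L^l|r|\}$. Put $a=\frac1L\sum_la^l\in A$.

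Given a nonzero $r\in A$, choose $l\le L-1$ with $L^l\le V(r)/|r|\le L^{l+1}$. Then $V(a^l)\ge V(r)>0$. The vector
$$z=\min\{1/L,\ |r|/|a^l|\}\;a^l$$
satisfies $z\le a$ and $|z|\le|r|$. Moreover,
$$V(z)\ge\min\{V(a^l)/L,\ L^l|r|\}\ge V(r)/L.$$
So $a$ is $L$-robust, and Lemma 4 gives $G_\alpha(n)\le L$.

*Lower bound.* Let $B=\lceil(\ln n)^{q/\alpha}\rceil+1$, and now let $L=\lfloor\ln n/\ln B\rfloor$. Again $L\sim\frac\alpha q\frac{\ln n}{\ln\ln n}$. Divide the users into $L$ classes, of sizes $n_l=B^{L-l}$ for $l\ge2$ and $n_1\ge B^{L-1}$. Use a static flat channel in which class $l$ has $\Gamma_j=M^l$.

An oblivious rule gives some class $l$ a total share of at most $1/L$. Take $C=M^l$. Serving only that class, with its users taking turns, achieves $V^q=n_l^\alpha M^{lq}$. Under the oblivious rule:

- class $l$ has total rate at most $M^l/L$;
- the higher classes contain at most $n_l/(B-1)$ users and have total rate at most $M^l$;
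- the lower classes have total rate at most $M^{l-1}$.

Applying (10) to these three groups gives
$$(\mathrm{ALG}/\mathrm{OPT})^q\le L^{-q}+(B-1)^{-\alpha}+n^\alpha M^{-q}.$$
Let $M\to\infty$. Since $(B-1)^{-\alpha}\le(\ln n)^{-q}=o(L^{-q})$, we obtain $G_\alpha(n)\ge(1-o(1))L$. ∎

## VII. Rules with Limited Capacity Information

Suppose now that each RU holds $Q$ oblivious rules. Before scheduling starts, the central unit selects one rule per RU, with full knowledge of the capacities and the channel law. Let $G^{(Q)}(n)$ be the corresponding value of (2) in the fine limit, for $\alpha=1$. Thus $G^{(1)}(n)=g_n$.

> **Theorem 9.** For all $n$ and $Q$, we have $\ln G^{(Q)}(n)\le6/Q$. If $2Q$ divides $n$, then $\ln G^{(Q)}(n)\ge\dfrac1{2e(Q+1)}$.

So with $b$ bits of information about the capacities per RU, the worst loss over all $n$ is $1+\Theta(2^{-b})$.

*Proof:* The upper bound is proved in Appendix D.

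For the lower bound, use Lemma 2 with the $Q+1$ values $h=n(Q+l)/(2Q)$, for $l=0,\dots,Q$. The same rule is selected for two of them, say $h<h'$. Let $f$ be its shares, and put
$$p=\frac hn\ge\frac12,\qquad d=\frac{h'-h}n\ge\frac1{2Q},\qquad \varepsilon=1-\sum_{j\le h}f_j.$$
We use $\ln(1/x)\ge1-x$ for the users $j\le h$, and $\ln(1/x)\ge2-ex$ for the users $h<j\le h'$. This gives
$$\Lambda_h(f)\ge p\varepsilon,\qquad \Lambda_{h'}(f)\ge d-(e-1)(p+d)\varepsilon.$$
If $\varepsilon\ge\frac d{e(p+d)}$, the first bound is at least $\frac{pd}{e(p+d)}$. Otherwise, the second is at least $d/e$, which is larger. Finally,
$$\frac{pd}{p+d}=\Big(\frac1p+\frac1d\Big)^{-1}\ge\frac1{2(Q+1)}.$$
Let $M\to\infty$ in Lemma 2. ∎

## VIII. Discussion and Related Work

For the logarithmic utility, no capacity-aware assignment can improve the geometric-mean throughput of Rank-PF by more than 19.7% in the fine limit. This includes an exact solution of the per-slot problem of [1]. If either condition for a fine network is dropped, capacity awareness can be worth a factor of $n$.

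The results have several limitations. The extremal examples use widely separated channel rates, so typical losses may be much smaller. Rank-PF needs the channel statistics of its own cell. We have not determined $G_\alpha(n)$ exactly for $\alpha>1$, nor the best constant in Theorem 9.

The closest work is [1], from which we take the model and the separation between assignment and rate allocation. Theorems 1 and 3 extend its one-slot counterexample to all oblivious rules and to the long-term objective. Its factor-$2$ guarantees hold in every slot and need no fineness assumption, so Theorem 7 does not replace them. Ghimire and Rosenberg [4] characterize backhaul-aware $\alpha$-fair schedules in heterogeneous networks. Lin and Shroff [5] compare layered and cross-layer rate control under imperfect scheduling. We know of no earlier worst-case analysis of capacity-oblivious assignment for the long-term fair utility.

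Several ingredients have precedents. The numbers $\rho_j$ are the weights in Ryabko's minimax code for sources with ordered probabilities [6], where uniform distributions on prefixes are also the extremal cases. In our problem the $h$-th prefix is weighted by $h/n$, which causes the truncation in (4). Rank-dependent weights are standard in generalized Gini welfare functions [7]. The constant $e^{1/e}$ is familiar from Nash welfare with indivisible goods [8]. Averaging optimizers for several scales, as in Theorem 8, is in the spirit of simultaneous optimization [9]. Lemma 4 rests on a routine statistical multiplexing estimate.

## References

[1] A. Sinha, M. Andrews and P. Ananth, "Scheduling algorithms for 5G networks with mid-haul capacity constraints," arXiv:1903.11270, 2019.

[2] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, 2000.

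[3] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, 2005.

[4] J. Ghimire and C. Rosenberg, "Revisiting scheduling in heterogeneous networks when the backhaul is limited," *IEEE J. Sel. Areas Commun.*, 2015.

[5] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Networking*, 2006.

[6] B. Ya. Ryabko, "Coding of a source with unknown but ordered probabilities," *Problems of Information Transmission*, 1979.

[7] J. A. Weymark, "Generalized Gini inequality indices," *Mathematical Social Sciences*, 1981.

[8] S. Barman, S. K. Krishnamurthy and R. Vaish, "Finding fair and efficient allocations," *Proc. ACM EC*, 2018.

[9] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, 2006.

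[10] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, 1941.

## Appendix

### A. Proof of Lemma 4

Let $r_i\in A_i$ be the rates of the given scheduler at RU $i$. They satisfy $|r_i|\le C_i$ and $\sum_i|r_i|\le C$. Choose $a_i\in\mathcal M_i$ and $z_i\le a_i$ as in Definition 1. Then $z$ satisfies the same capacity bounds. The welfare of the network is the power mean of the welfares of its cells, so $W_\alpha(z)\ge W_\alpha(r)/g$.

Run the local rule for $a_i$ at RU $i$, and let $\bar a_i\ge a_i$ be its mean rates. In each slot, with $0/0=0$, define
$$X_{ijk}=\gamma_{ijk}x_{ijk}\frac{z_{ij}}{\bar a_{ij}},\qquad Y_i=\sum_{j,k}X_{ijk},\qquad Y=\sum_iY_i.$$
The rates $y_{ijk}=X_{ijk}/\max\{1,Y_i/C_i,Y/C\}$ satisfy (1), and
$$y_{ijk}\ge X_{ijk}\big(1-(Y_i/C_i-1)^+-(Y/C-1)^+\big).$$

Fix $(i,k)$, and let $Y'$ be the contribution of all other RBs to $Y$. It is independent of $X_{ijk}$. It is also a sum of independent variables in $[0,\theta C]$ with total mean at most $C$. Hence $\operatorname{Var}Y'\le\theta C^2$, and
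$$\mathbb E(Y'-C)^+\le\tfrac12\,\mathbb E|Y'-\mathbb EY'|\le\tfrac12\sqrt\theta\,C.$$
Since $Y\le Y'+\theta C$, we get
$$\mathbb E\big[X_{ijk}(Y/C-1)^+\big]\le\big(\theta+\tfrac12\sqrt\theta\big)\,\mathbb EX_{ijk}.$$
The same argument applies to $Y_i$ and $C_i$. Summing over $k$, user $(i,j)$ receives at least $(1-2\theta-\sqrt\theta)z_{ij}\ge(1-3\sqrt\theta)z_{ij}$. ∎

### B. Proof of Lemma 5

We use Kakutani's theorem [10]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

Choose $b>0$ with $b\mathbf 1\in A$, and let $A'=\{a\in A:a_j\ge b/(2n)\text{ for all }j\}$. On the product of $A'$ and the probability simplex, consider
$$(a,\sigma)\ \mapsto\ \Big(\arg\max_{r\in A'}\sum_j\sigma_j\ln r_j\Big)\times\Sigma(a).$$
Both factors are nonempty and convex. The first has a closed graph by continuity. So does the second, because every order that sorts a point close enough to $a$ also sorts $a$, and the vector generated by a fixed order is continuous in $a$.

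Let $(a,\sigma)$ be a fixed point. First-order optimality gives (6) for all $r\in A'$.

Let $S$ be the set of users with the smallest value of $a_j$. Since $\alpha\ge1$, we have $p=\sum_{j\in S}\mu_j\ge1/n$. Since $\varphi$ is non-increasing with integral $1$, we have $\sum_{j\in S}\sigma_j=\int_0^p\varphi\ge p$. Taking $r=b\mathbf 1$ in (6) now gives $\min_ja_j\ge b/n$.

Therefore, for every $r\in A$, the point $a+t(r-a)$ lies in $A'$ for small $t>0$. Applying (6) to this point proves (6) for $r$. ∎

### C. Proof of the Limit in Theorem 7(b)

For $x\in(0,1]$, let $\psi_n(x)=n\rho_{\lceil nx\rceil}$. The numbers $j\rho_j=(1-1/j)^{j-1}$ decrease to $1/e$. Hence $\psi_n\ge1/e$ and $\psi_n(x)\to1/(ex)$.

The number $v_n=n\eta\ge1$ solves $\int_0^1\min\{\psi_n,v\}=1$. For fixed $v$, this integral converges to $\int_0^1\min\{1/(ex),v\}\,dx$. The limit is strictly increasing in $v$ and equals $1$ at $v=1/(ep_0)$. So $v_n\to1/(ep_0)$.

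The functions $\min\{\psi_n,v_n\}$ therefore converge pointwise to $\varphi^*$, and they are uniformly bounded away from $0$ and $\infty$. By (4), dominated convergence and (9),
$$\ln g_n=-\int_0^1\ln\min\{\psi_n,v_n\}\ \longrightarrow\ \Delta_{\varphi^*}(1)=p_0.\qquad∎$$

### D. Proof of the Upper Bound in Theorem 9

By Lemma 4, it suffices to find an $e^{6/Q}$-robust subset of $A$ with at most $Q$ points.

*The set.* For $\lambda\ge0$, let $a^\lambda$ be the unique maximizer of $\sum_j(\ln a_j-\lambda a_j)$ over $A$. It is continuous in $\lambda$. Since $A$ is closed downwards, $\lambda a^\lambda_j\le1$. The continuous function $P(\lambda)=\lambda|a^\lambda|/n$ takes values in $[0,1]$, vanishes at $0$, and equals $1$ for large $\lambda$. For $l=0,\dots,Q-1$, let $\lambda_l$ be the least solution of $P(\lambda)=l/Q$. Put $\mathcal M=\{a^{\lambda_l}\}$.

For each positive $r\in A$, some $a^\lambda$ has $|a^\lambda|\le|r|$ and $W_1(a^\lambda)\ge W_1(r)$. Indeed, take $\lambda=0$ if $|r|\ge|a^0|$, and otherwise choose $\lambda$ with $|a^\lambda|=|r|$. It is thus enough to check Definition 1 for $r=a^\lambda$.

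By the intermediate value theorem, some $\lambda_l\le\lambda$ has $P(\lambda)-P(\lambda_l)\le1/Q$. We may assume $\lambda_l<\lambda$, and rescale the rates so that $\lambda=1$. Put
$$a=a^{\lambda_l},\qquad w=\lambda_l,\qquad\delta=1-w,\qquad H=|r|-w|a|\le n/Q.$$
We construct $z\le a$ with $|z|\le|r|$ and $\sum_j\ln(r_j/z_j)\le6H$. From here on, formulas are coordinatewise and sums run over the users. Define
$$b=1-wa\in[0,1],\qquad \frac1v=\frac1a+\delta=1+\frac ba,\qquad \xi=1-\frac rv,\qquad \frac1z=\frac1v+5\delta b.$$
Then $z\le v\le\min\{1,a\}$. Also, $r\le1$.

*The welfare of $z$.* The first-order conditions for $r$ and $a$ are
$$\sum\Big(\frac1r-1\Big)(a-r)\le0,\qquad\sum\frac ba\,(r-a)\le0. \tag{11}$$
Their sum is $\sum(a-r)\xi/r\le0$. Since $a-r=a\xi+\delta ar$, this reads
$$\sum\Big(a\xi+\frac{a\xi^2}{\delta r}\Big)\le0. \tag{12}$$
In particular, $\sum a\xi\le0$. As $wa\xi=wa-r+\delta br$, it follows that $\delta\sum br\le H$. The second inequality in (11) gives $\sum(r/v-1)\le\sum(r+b-1)=H$. Hence
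$$\sum\ln\frac rz\le\sum\Big(\frac rv-1\Big)+5\delta\sum br\le6H.$$

*The total rate of $z$.* We have $v-r=v\xi$, $\;v-a=-\delta av$ and $v-wa=\delta bv$. Subtract $(1+w)/2$ times the left side of (12) from $\sum v\xi$. Since $(1+w)/2\ge1/2$, this gives
$$|v|-|r|\le\sum J,\qquad J=\frac{\delta v}2(b-a)\xi-\frac{a\xi^2}{2\delta r}.$$
We claim that $J\le\frac56\delta bv^2$ in every coordinate.

If $\xi\ge0$, then $r\le v\le a$. So $J\le\frac12(\delta bv\xi-\xi^2/\delta)\le\delta^3b^2v^2/8$, and the claim holds.

If $\xi<0$, then $J\le\frac12a|\xi|\big(\delta v-|\xi|/(\delta r)\big)$. This is nonpositive unless $|\xi|\le v$. Also, $|\xi|\le1/v-1=b/a$. Therefore $J\le\frac12\delta v\min\{b,av\}$. When $v\ge3/5$, we have $b\le\frac53bv$. When $v<3/5$, we have $b/a>2/3$, and so $av\le\frac32bv$. The claim follows in both cases.

Finally,
$$v-z=\frac{5\delta bv^2}{1+5\delta bv}\ge\frac56\delta bv^2\ge J.$$
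Thus $|v|-|r|\le|v|-|z|$, that is, $|z|\le|r|$. ∎
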